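\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nikol}{\mathcal{N}_p(\beta,C)}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\hat}{\widehat}

\title{Optimal product kernels for growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a product kernel can estimate a density when the dimension $d$ grows with the sample size $n$ and the univariate factor of the kernel is chosen freely. Over a Nikol'skii class of smoothness $\beta>1$, the best worst-case $L^p$ risk is $d^{\beta/\kappa}n^{-\beta/(2\beta+d)}$, up to a power of $\log d$, whenever this quantity is at most one. Here $\kappa=2\beta$ for $p=2$, but $\kappa=\min\{2\beta,(2p-1)/(p-1)\}$ for $2<p<\infty$. Product kernels are therefore consistent up to $d\sim\kappa\log n/\log\log n$ and no further. The exponent comes from a result of independent interest: for $p>2$, the Fourier multiplier $\exp(-|\xi|^s)$ is a contraction on $L^p(\R)$ if and only if $s\le(2p-1)/(p-1)$.
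\end{abstract}

\section{Introduction}

The usual way to build a kernel on $\R^d$ is to multiply $d$ copies of a kernel on the line. In fixed dimension this convenience is free. A product of kernels of high enough order estimates densities of smoothness $\beta$ at the minimax rate $n^{-\beta/(2\beta+d)}$, and the shape of the factor affects only the constant.

\citet{McDonald2017} studied these estimators in a triangular array, where $d$ increases with $n$, and asked how quickly it can do so before consistency is lost. That paper fixes the univariate factor and optimizes the bandwidth. But once $d$ grows, the constant becomes part of the rate, and the shape of the factor may matter as much as its width. We therefore ask which factor is best and what it achieves.

The answer turns on one observation. The norm of convolution with a product kernel, as an operator on $L^p(\R^d)$, is the $d$th power of the norm of convolution with its factor. A usable factor must thus be very nearly a contraction on $L^p(\R)$. It should also have a Fourier transform which is flat at the origin, so that the bias is small. In $L^2$ these demands are compatible. For $p>2$ they conflict, and since nonnegative kernels have order at most two, one might expect two to be the limit. We show that the limit is the fractional order $2+1/(p-1)$, and that this number governs both the risk and the admissible growth of $d$.

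In the rest of this section we set up the problem and review earlier work. Section~\ref{sec:main} states the results. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} constructs a kernel with the matching exponent, and Section~\ref{sec:discussion} describes what remains open.

\subsection{The Restricted Minimax Framework}

We judge an estimator by its largest risk over a class of densities, and we minimize this over product kernels only. A lower bound must then cover every factor, including those tailored to $n$, $d$ and the class. An upper bound needs just one. All our risk bounds hold for every $n$ and $d$, with constants that depend on neither.

\subsection{Model and Notation}

We observe independent $X_1,\ldots,X_n\in\R^d$ with density $f$. Fix $\beta>1$, $C>0$ and $p\in[2,\infty)$, and put $q=p/(p-1)$. Write $\beta=\ell+\alpha$ with $\ell\ge1$ an integer and $0<\alpha\le1$. The letters $a$ and $A$ denote positive constants depending only on $(\beta,p,C)$, not necessarily the same at each occurrence. We abbreviate
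\[
r_{nd}=n^{-\beta/(2\beta+d)},\qquad L_d=\log(ed).
\]

\begin{definition}[Nikol'skii class]
For $f\in L^p(\R^d)$, with derivatives taken in the weak sense, let
\[
[f]=\max_{|\nu|=\ell}\ \sup_{t\ne0}\ \frac{\norm{\partial^\nu f(\cdot+t)-\partial^\nu f}_p}{\norm{t}_1^{\alpha}} .
\]
The class $\nikol$ consists of the probability densities $f\in L^p(\R^d)$ with $[f]\le C$.
\end{definition}

This is the class of \citet{McDonald2017}, with the increment condition imposed, as usual, on the derivatives of top order.

For a function $g$ on $\R$, let $g_h=h^{-1}g(\cdot/h)$, $g^{\otimes d}(x)=\prod_ig(x_i)$ and $\F g(\xi)=\int g(x)e^{-ix\xi}dx$. The Fourier multiplier with symbol $m$ is written $m(D)$, or $m(D_i)$ when it acts on the $i$th coordinate of $\R^d$. We fix an even, smooth probability density $\rho$ supported in $[-1,1]$.

\subsection{Product Kernel Estimators}

\begin{definition}
For a real function $G\in L^1(\R)\cap L^p(\R)$, the product kernel estimator with factor $G$ and its worst-case risk are
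\[
\hat f_G(x)=\frac1n\sum_{i=1}^nG^{\otimes d}(x-X_i),\qquad
\risk(G)=\sup_{f\in\nikol}\E_f\norm{\hat f_G-f}_p .
\]
\end{definition}

The bandwidth is absorbed into $G$. We impose no condition on the sign, symmetry or moments of $G$, and it may depend on $(n,d,\beta,p,C)$. The ``isotropic kernels'' of \citet{McDonald2017} are products of this form with additional moment conditions.

\subsection{Related Work}

For fixed $d$, the rate $r_{nd}$ and its attainment by kernels are classical; see \citet{HasminskiiIbragimov1990} and \citet{GoldenshlugerLepski2014}. The dependence on $d$ of the error of particular kernels was studied by \citet{Epanechnikov1969} and \citet{ScottWand1991}, and more recently by \citet{BiroliMezard2024} for nonnegative radial kernels with $\log n$ proportional to $d$. \citet{KuhnMayerUllrich2016} give dimension-explicit bounds for approximating Sobolev classes in $L^2$.

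The closest work is \citet{McDonald2017}. It states that, for large $n$, both the minimax risk and the risk of a product kernel of order $\beta$ are of size $(d^d/n^\beta)^{1/(2\beta+d)}\asymp d\,r_{nd}$. We use its setting but none of its bounds, and we explain below why their dependence on $d$ needs correction.

On the analytic side, $\exp(-|D|^s)$ is convolution with a stable density when $s\le2$, so it contracts every $L^p$. The Stroock--Varopoulos inequality \citep{Varopoulos1985} quantifies this. For $s>2$ the kernel changes sign. \citet{LangerMazya1999} showed that differential operators of order above two do not generate contraction semigroups on $L^p$, $p\ne2$. \citet{LiSire2023} gave counterexamples and some positive results for related frequency-localized inequalities when $s>2$. We are not aware of an earlier determination of the exact range of contractivity.

Several of our devices are borrowed. Lemma~\ref{lem:rigid} quantifies the principle, used in the study of contractive projections \citep{Ando1966}, that if a contraction fixes a function then its adjoint fixes the dual function. The telescoping argument in Lemma~\ref{lem:bias} follows the use of uniform convexity for martingales by \citet{Pisier1975}. Kernels whose Fourier transform equals one near the origin are studied by \citet{PolitisRomano1999}.

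\section{Main results}\label{sec:main}

Define
\[
s_p=\begin{cases}\infty,&p=2,\\[2pt] 1+q=\dfrac{2p-1}{p-1},&2<p<\infty,\end{cases}
\qquad\qquad \kappa=\min\{2\beta,s_p\}.
\]
We begin with the lower bound, which is proved in Section~\ref{sec:lower}.

\begin{theorem}[Lower bound for product kernels]\label{thm:lower}
For all $n,d\ge1$,
\[
\inf_G\risk(G)\ge a\min\{1,\ \Gamma_d\,r_{nd}\},\qquad
\Gamma_d=\max\bigl\{d^{1/2},\ (d/L_d)^{\beta/s_p}\bigr\}.
\]
\end{theorem}

Section~\ref{sec:upper} shows that this power of $d$ is attained by an explicit kernel of infinite order.

\begin{theorem}[Upper bound for product kernels]\label{thm:upper}
For all $n,d\ge1$ there is a bounded, even $G$ with finite absolute moments of every order, $\int G=1$ and $\int x^jG(x)dx=0$ for all $j\ge1$, such that
\[
\risk(G)\le A\,d^{\beta/\kappa}\,r_{nd}=A\max\bigl\{d^{1/2},\ d^{\beta/s_p}\bigr\}\,r_{nd}
\]
if $2\beta\ne s_p$. If $2\beta=s_p$, the same holds with an extra factor $L_d^2$.
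\end{theorem}

In the range $d^{\beta/\kappa}r_{nd}\le1$, the two bounds match up to constants when $2\beta<s_p$, which includes every $\beta$ when $p=2$. Otherwise they match up to a power of $\log d$. For example, when $\beta=2$ the exponent of $d$ is $1/2$ at $p=2$. It jumps above $2/3$ as soon as $p>2$, equals $6/7$ at $p=4$, and tends to $1$ as $p\to\infty$.

It follows that the rate $d\,r_{nd}$ of \citet{McDonald2017} does not hold in general with constants free of $d$. If $\beta<s_p$, Theorem~\ref{thm:upper} falls below the lower bound stated there. If $\beta>s_p$, Theorem~\ref{thm:lower} shows that no product kernel meets the upper bound stated there. The bias calculation in that paper treats $\int|G^{\otimes d}(x)|\,\norm{x}_1^\beta dx$ as $O(d)$, whereas it is exponential in $d$ when $G$ changes sign.

The two theorems locate the fastest admissible growth of $d$, including its leading constant.

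\begin{corollary}\label{cor:growth}
Let $0<\varepsilon<\kappa$ and $n\to\infty$. If $d\le(\kappa-\varepsilon)\log n/\log\log n$, then $\inf_G\risk(G)\to0$. If $d\ge(\kappa+\varepsilon)\log n/\log\log n$, then $\inf_G\risk(G)$ stays bounded away from zero.
\end{corollary}

Under $L^2$ loss, doubling the smoothness doubles the number of dimensions that can be handled. For any $p>2$, smoothness beyond $s_p/2<3/2$ does not increase this number to first order.

It is essential that the shape of $G$ change with $d$. A standard higher-order kernel does much worse, whatever its bandwidth.

\begin{corollary}\label{cor:fixed}
Let $p>2$. Fix $G\in L^1\cap L^p$ with $\int G=1$, $\int|x|^3|G|<\infty$ and $\int xG=\int x^2G=0$. If $\risk(G_{b})\to0$ for some bandwidths $b=b(n)$, then $d=O(\sqrt{\log n})$.
\end{corollary}

The number $s_p$ comes from the following theorem. Necessity is proved in Section~\ref{sec:lower} and sufficiency in Section~\ref{sec:upper}.

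\begin{theorem}[Contractivity beyond order two]\label{thm:contraction}
Let $2<p<\infty$ and $s>0$. The operator $\exp(-|D|^s)$ is a contraction on $L^p(\R)$, or equivalently on $L^q(\R)$, if and only if $s\le1+q$.
\end{theorem}

\section{Lower bound for product kernels}\label{sec:lower}

Because the bound concerns a restricted family of estimators, we work with the bias and variance directly. Testing the bias on tensor powers shows that a rescaling of $G$ almost fixes smooth functions and is almost a contraction. Such an operator must also preserve the dual function $|u|^{q-1}\sgn u$ of a smooth $u$. If $q<2$, this dual function has a cusp where $u$ changes sign. Only a tall, narrow kernel can preserve a cusp, and such a kernel has large variance.

\paragraph{Almost contractions.}

Fix an even, smooth $\zeta$ which equals $1$ on $[-1/2,1/2]$, is positive on $(-1,1)$, equals $\exp(-1/(1-x^2))$ near the ends of that interval, and vanishes outside it. All positive powers of $\zeta$ are smooth. Put
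\[
u(x)=cx\,\zeta(x)^{p-1},\qquad u^*(x)=|u(x)|^{q-1}\sgn u(x)=|cx|^{q-1}\sgn(x)\,\zeta(x),
\]
with $c>0$ chosen so that $\norm{u}_q=1$. Then $\norm{u^*}_p=\int uu^*=1$ and $|u^*|^{p-2}u^*=u$.

\begin{lemma}\label{lem:rigid}
Let $p>2$. There is $\delta_0=\delta_0(p)>0$ with the following property. If $0<\delta\le\delta_0$ and a real $H\in L^1(\R)$ satisfies
\[
\norm{H*u^*}_p\le1+\delta\quad\text{and}\quad\int(H*u^*)\,u\ge1-\delta,
\]
then $\int_{-2}^2H^2\ge a\,\delta^{-1/(1+q)}$.
\end{lemma}

\begin{proof}
For real $x,y$ we have $|y|^p\ge|x|^p+p|x|^{p-2}x(y-x)+a|y-x|^p$. Integrating this with $x=u^*$ and $y=H*u^*$ gives
\begin{equation}\label{eq:cusp}
\norm{H*u^*-u^*}_p^p\le A\delta .
\end{equation}
Fix a nonzero, nonnegative $w\in C_c^\infty(1/2,1)$ and let $R\ge2$. Two integrations by parts give
\[
\int u^*(x)w''(Rx)\,dx=c^{q-1}(q-1)(q-2)R^{-q}\int x^{q-3}w(x)\,dx .
\]
This is a nonzero multiple of $R^{-q}$ because $1<q<2$. By \eqref{eq:cusp} and H\"older's inequality, replacing $u^*$ with $H*u^*$ changes the left side by at most $A\delta^{1/p}R^{-1/q}$. Now $p(q-1/q)=1+q$. So for $R=a_1\delta^{-1/(1+q)}$ with $a_1$ small, and $\delta_0$ small enough that $R\ge2$,
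\[
\Bigl|\int HW\Bigr|\ge aR^{-q},\qquad\text{where }W(y)=\int u^*(x-y)w''(Rx)\,dx .
\]
The function $W$ is supported in $[-2,2]$. For $|y|\le2/R$ we have $|W(y)|\le AR^{-q}$. For $|y|>2/R$, integrate by parts twice and use $|(u^*)''(x)|\le A|x|^{q-3}$ to get $|W(y)|\le AR^{-3}|y|^{q-3}$. Hence $\norm{W}_2^2\le AR^{-2q-1}$, and the Cauchy--Schwarz inequality yields $\int_{-2}^2H^2\ge aR$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:contraction}]
Let $s>2$, and let $H$ be the kernel of $\exp(-t|D|^s)$. It is integrable because its symbol and the derivative of its symbol lie in $L^2$. If $\exp(-|D|^s)$ is a contraction, then by dilation so is convolution with $H$. Plancherel's identity gives $\norm{H*u-u}_2=O(t)$, so Lemma~\ref{lem:rigid} applies with $\delta$ a constant multiple of $t$. But $\norm{H}_2^2$ is a constant multiple of $t^{-1/s}$. Letting $t\to0$ gives $s\le1+q$.
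\end{proof}

\paragraph{The test functions.}

Call a complex-valued $g\in C_c^\infty(\R)$ \emph{$B$-regular} if
\[
\norm{g^{(j)}}_p\le B^j\quad(0\le j\le\ell),\qquad
\norm{g^{(\ell)}(\cdot+t)-g^{(\ell)}}_p\le B^\beta|t|^\alpha\quad(t\in\R).
\]
For such $g$,
\begin{equation}\label{eq:tensor}
[g^{\otimes d}]\le2B^\beta .
\end{equation}
To see this, take $|\nu|=\ell$ and translate $\partial^\nu g^{\otimes d}$ one coordinate at a time. A coordinate with $\nu_i<\ell$ contributes at most $B^{\ell+1}|t_i|$. At most one coordinate has $\nu_i=\ell$, and it contributes at most $B^\beta|t_i|^\alpha$. With $y=B\norm{t}_1$, the increment therefore has norm at most $B^\ell\min\{2,y+y^\alpha\}\le2B^\ell y^\alpha$.

In particular, as $T\to\infty$, the density $\rho_T^{\otimes d}$ has both $L^p$ norm and seminorm tending to zero, uniformly in $d$.

\begin{lemma}\label{lem:test}
Suppose $\risk(G)\le\epsilon$. Let $g$ and $g_+$ be $B$-regular with $B\ge1$, supported in $[-M,M]$, and such that $|g|\le g_+$. If $0<h\le\min\{1/(2M),C^{-1/\beta}\}$ and $H=G_{1/h}$, then
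\[
\norm{(H*g)^{\otimes d}-g^{\otimes d}}_p\le\frac{16\epsilon}{C}\Bigl(\frac Bh\Bigr)^{\beta}.
\]
\end{lemma}

\begin{proof}
Let $K=G^{\otimes d}$. By Jensen's inequality, $\norm{K*f-f}_p\le\epsilon$ on $\nikol$. The same bound holds for every nonnegative $f\in L^p$ with $\int f\le1$ and $[f]\le C/2$: add $(1-\int f)\rho_T^{\otimes d}$ and let $T\to\infty$.

Let $F$ and $F_+$ be the $d$th tensor powers of $h^{-1/p}g(\cdot/h)$ and $h^{-1/p}g_+(\cdot/h)$. These two factors are $(B/h)$-regular and supported in $[-1/2,1/2]$, so $\int F_+\le1$. Put $\lambda=C(h/B)^\beta/8\le1/8$. By \eqref{eq:tensor}, the preceding bound applies to the four functions $\lambda(F_+\pm\operatorname{Re}F)$ and $\lambda(F_+\pm\operatorname{Im}F)$. Taking differences gives $\norm{K*F-F}_p\le2\epsilon/\lambda$. This is the claim after a change of variables.
\end{proof}

\paragraph{Small bias requires a tall kernel.}

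\begin{lemma}\label{lem:tall}
There is $\epsilon_0=\epsilon_0(\beta,p,C)>0$ such that, if $0<\epsilon\le\epsilon_0$ and $\risk(G)\le\epsilon$, then
\[
\int_{-1}^1G^2\ge a\,(\Gamma_d/\epsilon)^{1/\beta}.
\]
\end{lemma}

\begin{proof}
Let $g_0$ be the positive multiple of $\zeta(\cdot/2)$ with $\norm{g_0}_p=1$. For real $\xi,\theta$ and $0\le\eta\le(1+|\xi|)^{-\beta}$, put
\[
g=g_0e^{i\phi},\qquad\phi(x)=\eta\sin(\xi x+\theta).
\]
The phases $\phi$ form a bounded set in the H\"older space $C^{\ell,\alpha}(\R)$. Hence all these $g$, including $g_0=|g|$, are $B_0$-regular for a constant $B_0\ge1$.

Define $h$ by $16\epsilon(B_0/h)^\beta/C=1/2$, and choose $\epsilon_0$ so that $h\le\min\{1/4,C^{-1/\beta}\}$. Let $H=G_{1/h}$. Since $\int_{-1}^1G^2\ge h^{-1}\int_{-4}^4H^2$, it suffices to prove
\begin{equation}\label{eq:goal}
\int_{-4}^4H^2\ge a\max\bigl\{d^{1/(2\beta)},\ (d/L_d)^{1/s_p}\bigr\}.
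\end{equation}

\emph{Step 1: $H$ almost fixes smooth functions.} Put
\[
\Psi_0(y)=\int g_0(x-y)g_0(x)^{p-1}dx,\qquad\mu(\xi)=\int H(y)\Psi_0(y)\cos(\xi y)\,dy .
\]
The function $\Psi_0$ is smooth, even, positive on $(-4,4)$ and zero elsewhere, with $\Psi_0\le\Psi_0(0)=1$. We claim that
\begin{equation}\label{eq:flat}
|\mu(\xi)-1|\le\frac Ad(1+|\xi|)^{2\beta}\qquad(\xi\in\R).
\end{equation}

The function $g^*=g_0^{p-1}e^{-i\phi}$ has $\norm{g^*}_q=\int gg^*=1$. Let $z=\int(H*g)g^*$. Pairing the bound of Lemma~\ref{lem:test} with $(g^*)^{\otimes d}$ gives $|z^d-1|\le1/2$. At $\eta=0$, $z=\mu(0)$ is real. If it is negative, then $d$ is even and we replace $G$ by $-G$, which leaves the estimator unchanged. By continuity in $\eta$, $z$ is then always the principal $d$th root of $z^d$. Thus $\mu(0)\ge1/2$ and $|z-1|\le2^{1/d}-1\le1/d$.

Expand $e^{i\eta\sin t}=\sum_{k\in\mathbb Z}J_k(\eta)e^{ikt}$. The Bessel coefficients are real, with $J_{-k}^2=J_k^2$ and $\sum_kJ_k^2=1$. The average of $z$ over $\theta\in[0,2\pi]$ is $\sum_kJ_k(\eta)^2\mu(k\xi)$, so
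\[
\Bigl|\sum_{k\in\mathbb Z}J_k(\eta)^2\bigl(\mu(k\xi)-1\bigr)\Bigr|\le\frac1d .
\]
For $0<\eta\le1$ we have $J_1(\eta)\ge\eta/4$, and $|J_k(\eta)|\le(\eta/2)^k$ for $k\ge0$. Since also $|\mu(0)-1|\le1/d$,
\[
|\mu(\xi)-1|\le\frac{16}{d\eta^2}+16\eta^2\sum_{k\ge2}4^{-k}|\mu(k\xi)-1| .
\]
Let $S=\sup_\xi|\mu(\xi)-1|(1+|\xi|)^{-2\beta}$, which is finite because $H\in L^1$. Taking $\eta=\eta_0(1+|\xi|)^{-\beta}$ gives
\[
S\le\frac{16}{d\eta_0^2}+16\eta_0^2S\sum_{k\ge2}4^{-k}k^{2\beta}.
\]
For a small constant $\eta_0$ the last term is at most $S/2$, which proves \eqref{eq:flat}.

\emph{Step 2: the first term of \eqref{eq:goal}.} From $\mu(0)\ge1/2$ and the Cauchy--Schwarz inequality, $\int_{-4}^4H^2\ge a$. This proves \eqref{eq:goal} for $d$ below any fixed constant, so we may assume $d$ is large. By \eqref{eq:flat}, $\mu(\xi)\ge1/2$ for $|\xi|\le ad^{1/(2\beta)}$. Plancherel's identity gives
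\[
\int_{-4}^4H^2\ge\frac1{2\pi}\int\mu^2\ge ad^{1/(2\beta)}.
\]
This finishes the case $p=2$.

\emph{Step 3: the second term, for $p>2$.} We apply Lemma~\ref{lem:rigid} to $H*\rho_{1/d}$. The functions $\rho_{1/d}*u^*$ and $\rho_{1/d}*|u^*|$ are $(Ad)$-regular and supported in $[-2,2]$. Lemma~\ref{lem:test} gives $\norm{H*\rho_{1/d}*u^*}_p^d\le1+Ad^\beta$, so
\begin{equation}\label{eq:log}
\norm{H*\rho_{1/d}*u^*}_p\le1+AL_d/d .
\end{equation}
Next, $\int(H*\rho_{1/d}*u^*)\,u=\int H\Psi$, where
\[
\Psi(y)=\int(\rho_{1/d}*u^*)(x)\,u(x+y)\,dx .
\]
This function is even and supported in $[-3,3]$. Because $u$ is smooth, each derivative of $\Psi$ is bounded uniformly in $d$, and $\Psi(0)\ge1-A/d$. Therefore $\Theta=\Psi/\Psi_0$, extended by zero, is even, and $\F\Theta$ decays faster than any power, uniformly in $d$. Fourier inversion and \eqref{eq:flat} give
\[
\Bigl|\int H\Psi-\Psi(0)\Bigr|=\frac1{2\pi}\Bigl|\int\F\Theta(\xi)\bigl(\mu(\xi)-1\bigr)d\xi\Bigr|\le\frac Ad .
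\]
So Lemma~\ref{lem:rigid} applies with $\delta=AL_d/d$, and
\[
\int_{-4}^4H^2\ge\int_{-2}^2(H*\rho_{1/d})^2\ge a\,(d/L_d)^{1/(1+q)} .\qedhere
\]
\end{proof}

\paragraph{A tall kernel has large variance.}

\begin{lemma}\label{lem:noise}
If $\risk(G)\le\epsilon\le1$, then $\bigl(a\int_{-1}^1G^2\bigr)^{d/2}\le6\sqrt n\,\epsilon+3$.
\end{lemma}

\begin{proof}
Choose a constant $T$ such that $f=\rho_T^{\otimes d}$ lies in $\nikol$ and $\norm{f}_p\le1$. Sample from $f$, put $K_i=G^{\otimes d}(\cdot-X_i)$, and let $\sigma_i$ be independent random signs. Centering and symmetrization give
\[
\E\Bigl\|\sum_i\sigma_iK_i\Bigr\|_p\le2n\,\E\norm{\hat f_G-\E\hat f_G}_p+\sqrt n\,\norm{\E\hat f_G}_p\le4n\epsilon+2\sqrt n .
\]
The cube $Q=[-T-1,T+1]^d$ contains each $X_i+[-1,1]^d$. Conditionally on the data, the inequalities of Minkowski, Khintchine and H\"older give
\[
\E_\sigma\Bigl\|\sum_i\sigma_iK_i\Bigr\|_p\ge\frac1{\sqrt2}\Bigl\|\sum_iK_i^2\Bigr\|_{p/2}^{1/2}
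\ge\frac{|Q|^{1/p-1/2}}{\sqrt2}\,\sqrt n\,\Bigl(\int_{-1}^1G^2\Bigr)^{d/2}.
\]
Since $|Q|=(2T+2)^d$, the lemma follows.
\end{proof}

\paragraph{Putting the pieces together.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\risk(G)>\epsilon_0$, there is nothing to prove. Otherwise take any positive $\epsilon$ with $\risk(G)\le\epsilon\le\epsilon_0$. Lemmas~\ref{lem:tall} and~\ref{lem:noise} give
\[
\bigl(a(\Gamma_d/\epsilon)^{1/\beta}\bigr)^{d/2}\le6\sqrt n\,\epsilon+3 .
\]
We may assume $\epsilon_0$ is so small that the left side is at least $6$. It is then at most $12\sqrt n\,\epsilon$. Solving for $\epsilon$ gives $\epsilon\ge a\,\Gamma_d^{d/(2\beta+d)}r_{nd}$. Finally, $\Gamma_d\le d^{\beta/2}$, so $\Gamma_d^{2\beta/(2\beta+d)}\le A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Here constants may depend on $G$. Suppose convolution with $G$ were a contraction on $L^p$. By Taylor's theorem applied to $u$, the dilates $G_t$ would satisfy the hypotheses of Lemma~\ref{lem:rigid} with $\delta=At^3$. This would give $\norm{G}_2^2/t\ge at^{-3/(1+q)}$, which is false for small $t$ because $1+q<3$.

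So some compactly supported function of unit norm is mapped to one of larger norm. Mollifying this function and its modulus gives a pair $g,g_+$ as in Lemma~\ref{lem:test} with $\lambda:=\norm{G*g}_p>1$.

If $\risk(G_b)\to0$, Lemma~\ref{lem:tall} forces $b\to0$, so eventually $\int_{-1}^1G_b^2\ge a/b$. Lemma~\ref{lem:test}, applied to $G_b$ with $h=b$, gives $\lambda^d-1\le Ab^{-\beta}$, and hence $1/b\ge a\lambda^{d/\beta}$. Lemma~\ref{lem:noise} now yields $(a\lambda^{d/\beta})^{d/2}\le9\sqrt n$. Therefore $d^2=O(\log n)$.
\end{proof}

\section{Upper bound for product kernels}\label{sec:upper}

We use the decomposition
\[
\E\norm{\hat f_G-f}_p\le\norm{G^{\otimes d}*f-f}_p+\E\norm{\hat f_G-\E\hat f_G}_p .
\]
A factor $A^d$ in the second term is harmless, since multiplying the bandwidth by a constant removes it. The bias allows no such loss, and to control it we first finish the proof of Theorem~\ref{thm:contraction}.

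\paragraph{Contractivity.}

Let $2<s<3$ and $c_s=\int_0^\infty(2-2\cos y)y^{1-s}dy$. We use the representations
\begin{align}
c_s\,|D|^{s-2}v(x)&=\int_0^\infty\bigl[2v(x)-v(x+y)-v(x-y)\bigr]y^{1-s}dy,\label{eq:rep1}\\
\frac{c_s}{s(s-1)}\,|D|^sv(x)&=\int_0^\infty\bigl[v(x+r)+v(x-r)-2v(x)-r^2v''(x)\bigr]r^{-1-s}dr.\label{eq:rep2}
\end{align}
Both are checked on $v=e^{i\xi x}$, the second by two integrations by parts. The first makes sense whenever $v$ and $v''$ are bounded. The second shows that $|D|^s$ is bounded from $W^{4,q}(\R)$ to $L^q(\R)$.

The next inequality takes the place of the Stroock--Varopoulos inequality above order two.

\begin{lemma}\label{lem:SV}
Let $2<s<3$, and let $\psi$ be smooth and nondecreasing, with $\psi(0)=0$ and with $\psi'$ and $\psi'''$ bounded. For every real $v\in C_c^\infty(\R)$,
\[
\int\psi(v)\,|D|^sv\,dx\ \ge\ \frac1{s-1}\int\bigl(|D|^{s-2}\psi'\bigr)(v(x))\,|v'(x)|^s\,dx .
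\]
\end{lemma}

\begin{proof}
For $r>0$ put
\[
\mathcal E(r)=\int\bigl[\psi(v(x+r))-\psi(v(x))\bigr]\bigl[v(x+r)-v(x)\bigr]dx .
\]
By \eqref{eq:rep2},
\begin{equation}\label{eq:form}
\frac{c_s}{s(s-1)}\int\psi(v)|D|^sv=\int_0^\infty\Bigl[r^2\int\psi'(v)\,v'^2\,dx-\mathcal E(r)\Bigr]r^{-1-s}dr .
\end{equation}
We bound $\mathcal E(r)$ by counting crossings of pairs of levels. For $y_1<y_2$,
\[
(y_2-y_1)\bigl(\psi(y_2)-\psi(y_1)\bigr)=\iint_{y_1<t<t+\Delta<y_2}\bigl[\psi'(t)+\psi'(t+\Delta)\bigr]dt\,d\Delta .
\]
Hence
\[
\mathcal E(r)=\int_0^\infty\!\!\int_\R\bigl[\psi'(t)+\psi'(t+\Delta)\bigr]N_r(t,\Delta)\,dt\,d\Delta,
\]
where $N_r(t,\Delta)$ is the measure of the set of $x$ for which $v(x)$ and $v(x+r)$ lie on opposite sides of $[t,t+\Delta]$.

Call a bounded component $I$ of $\{t<v<t+\Delta\}$ a \emph{crossing} if $v$ equals $t$ at one end of $I$ and $t+\Delta$ at the other. For each $x$ counted by $N_r$, the interval $[x,x+r]$ contains a crossing. It contains a given crossing $I$ for a set of $x$ of measure $(r-|I|)_+$. Since $\int_I|v'|\ge\Delta$,
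\[
r-|I|\le\frac1\Delta\int_I(r|v'|-\Delta)\,dx .
\]
The crossings are disjoint, so
\[
N_r(t,\Delta)\le\frac1\Delta\int_{\{t<v<t+\Delta\}}(r|v'|-\Delta)_+\,dx .
\]
As $\psi'\ge0$, we may insert this bound and integrate over $t\in(v(x)-\Delta,v(x))$, which gives
\[
\mathcal E(r)\le\int\!\!\int_0^\infty(r|v'|-\Delta)_+\,\frac{\psi(v+\Delta)-\psi(v-\Delta)}{\Delta}\,d\Delta\,dx .
\]
Also $r^2v'^2=2\int_0^\infty(r|v'|-\Delta)_+d\Delta$. The bracket in \eqref{eq:form} is therefore at least
\[
\int\!\!\int_0^\infty(r|v'|-\Delta)_+\,\Omega(v,\Delta)\,d\Delta\,dx,\qquad
\Omega(t,\Delta)=\frac1\Delta\int_0^\Delta\bigl[2\psi'(t)-\psi'(t+y)-\psi'(t-y)\bigr]dy .
\]
Now integrate in $r$ and then in $\Delta$, using
\[
\int_0^\infty(r|v'|-\Delta)_+\,r^{-1-s}dr=\frac{|v'|^s\Delta^{1-s}}{s(s-1)},\qquad
\int_0^\infty\Omega(t,\Delta)\Delta^{1-s}d\Delta=\frac{c_s}{s-1}\,|D|^{s-2}\psi'(t).
\]
The second identity follows from \eqref{eq:rep1}. Fubini's theorem applies because $|\Omega(t,\Delta)|$ is at most a constant times $\min\{1,\Delta^2\}$. Comparing with \eqref{eq:form} proves the lemma.
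\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:contraction}]
First let $s=1+q\in(2,3)$. The function $|t|^{q-2}=|t|^{(s-2)-1}$ is the Riesz kernel of order $s-2$: its Fourier transform is a positive multiple of $|\xi|^{-(s-2)}$. Define $\psi$ by $\psi(0)=0$ and $\psi'=(q-1)|\cdot|^{q-2}*\rho_\tau$. Then $\psi$ satisfies the hypotheses of Lemma~\ref{lem:SV}, and $|D|^{s-2}\psi'$ is a positive multiple of $\rho_\tau$. So $\int\psi(v)|D|^sv\ge0$. As $\tau\to0$, $\psi(t)\to|t|^{q-1}\sgn t$ locally uniformly, and we obtain
\begin{equation}\label{eq:accretive}
\int|v|^{q-1}\sgn(v)\,|D|^sv\ge0
\end{equation}
for real $v\in C_c^\infty$. By density, \eqref{eq:accretive} holds for all real $v\in W^{4,q}$.

For real $v\in C_c^\infty$, let $V(t)=\exp(-t|D|^s)v$. The kernels of this semigroup are dilates of one integrable function. Hence $V(t)\in W^{4,q}$, and $V$ is continuously differentiable in $L^q$ with derivative $-|D|^sV(t)$. By \eqref{eq:accretive}, $\norm{V(t)}_q^q$ is nonincreasing. This proves contractivity on $L^q$, and duality gives it on $L^p$. (A real operator has the same norm on real and complex $L^p$.)

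For $s<1+q$, the function $\lambda\mapsto\exp(-\lambda^{s/(1+q)})$ is the Laplace transform of a probability measure. So $\exp(-|D|^s)$ is an average of the contractions $\exp(-t|D|^{1+q})$.
\end{proof}

\paragraph{The kernel.}

From now on, $s=1+q$ if $p>2$ and $s=2\beta+1$ if $p=2$. In both cases $\kappa=\min\{2\beta,s\}$. The symbols
\[
\pi_k(\xi)=\exp(-|2^{-k}\xi|^s),\qquad k\ge0,
\]
define contractions on $L^q(\R)$, by Theorem~\ref{thm:contraction} or by Plancherel's identity. By Fubini's theorem, each $\pi_k(D_i)$ is a contraction on $L^q(\R^d)$.

Let $J=\lceil\kappa^{-1}\log_2d\rceil$, and define probability weights
\[
\omega_k=\frac1Z\begin{cases}2^{(k-J)s}\,(1+\min\{k,J-k\})^{-2},&0\le k\le J,\\ 4^{J-k},&k>J.\end{cases}
\]
The normalizing constant satisfies $1\le Z\le A$, consecutive weights are comparable, and $\sum_k\omega_k2^{-ks}\le A2^{-Js}$. Fix an even, smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $G$ by
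\[
m=\sum_{k\ge0}\omega_k\pi_k,\qquad\F G=m+\chi\,(1-m).
\]
The first part of $\F G$ is a contraction, and the second is a small correction which makes $\F G=1$ near the origin. The bound on $\sum_k\omega_k2^{-ks}$ gives
\begin{equation}\label{eq:symbol}
|1-m(\xi)|+|\xi m'(\xi)|\le A\min\{1,|2^{-J}\xi|^s\}.
\end{equation}

For a symbol $b$, write $\norm{b}_{\mathcal W}=\norm{\F^{-1}b}_1$. This norm is invariant under dilation, bounds the norm of $b(D_i)$ on $L^p$ and $L^q$, and is at most $A(\norm{b}_2+\norm{b'}_2)$. Thus \eqref{eq:symbol} gives
\begin{equation}\label{eq:correction}
\norm{\chi(1-m)}_{\mathcal W}\le A2^{-Js}\le A/d .
\end{equation}
It follows that
\begin{equation}\label{eq:size}
\norm{G}_1\le A,\qquad\norm{G}_\infty\le\norm{\F G}_1\le A+A\sum_k\omega_k2^k\le A2^J .
\end{equation}
For $j\ge1$, the functions $|\xi|^j\pi_k^{(j)}(\xi)$ are bounded uniformly in $k$. So $\F G$ is smooth and all its derivatives lie in $L^2$. Hence $G$ has finite absolute moments of all orders, $\int G=1$, and its other moments vanish.

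\begin{lemma}[Bias]\label{lem:bias}
For every $h>0$ and real $f\in L^p(\R^d)$,
\[
\norm{G_h^{\otimes d}*f-f}_p\le Ah^\beta[f]
\]
if $s\ne2\beta$. If $s=2\beta$, this holds with an extra factor $L_d^2$.
\end{lemma}

\begin{proof}
By scaling we may take $h=1$. Let $v_0\in L^q(\R^d)$ be real with $\norm{v_0}_q=1$, and put $v_i=(\F G)(D_i)v_{i-1}$ for $1\le i\le d$. As $G$ is even,
\begin{equation}\label{eq:telescope}
\int(f-G^{\otimes d}*f)\,v_0=\sum_{i=1}^d\int f\,(v_{i-1}-v_i).
\end{equation}

\emph{Step 1: the total loss of norm is bounded.} Put
\[
\delta_i=\norm{v_{i-1}}_q^2-\norm{m(D_i)v_{i-1}}_q^2\ge0 .
\]
By \eqref{eq:correction}, $\norm{v_i}_q\le(1+A/d)^d\le A$ and $\norm{v_i}_q^2\le\norm{v_{i-1}}_q^2-\delta_i+A/d$. Summing gives $\sum_i\delta_i\le A$, so
\begin{equation}\label{eq:loss}
\sum_{i=1}^d\sqrt{\delta_i}\le A\sqrt d .
\end{equation}

\emph{Step 2: the loss controls each frequency band.} For $1<q\le2$ and $x,y\in L^q$, the uniform convexity inequality \citep[see][]{BallCarlenLieb1994} states that
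\[
\Bigl\|\frac{x+y}2\Bigr\|_q^2+(q-1)\Bigl\|\frac{x-y}2\Bigr\|_q^2\le\frac{\norm{x}_q^2+\norm{y}_q^2}2 .
\]
The symbol $m$ is a convex combination of $(\pi_k+\pi_{k+1})/2$, with weight $2\min\{\omega_k,\omega_{k+1}\}\ge a\omega_k$, and the symbol of a contraction. Apply the inequality to $x=\pi_{k+1}(D_i)v_{i-1}$ and $y=\pi_k(D_i)v_{i-1}$, and use convexity of the squared norm. This yields
\begin{equation}\label{eq:band}
\norm{(\pi_{k+1}-\pi_k)(D_i)v_{i-1}}_q\le A\sqrt{\delta_i/\omega_k}.
\end{equation}

\emph{Step 3: the smoothness of $f$.} Let $\chi_k(\xi)=\chi(2^{-k-1}\xi)-\chi(2^{-k}\xi)$, so that $\sum_{k\ge0}\chi_k=1-\chi$. Then
\[
1-\F G=(1-\chi)(1-m)=\sum_{k\ge0}b_k\,(\pi_{k+1}-\pi_k),\qquad b_k=\frac{(1-m)\chi_k}{\pi_{k+1}-\pi_k},
\]
and the corresponding series of operators converges strongly on $L^q$. Put $\gamma_k=\min\{1,2^{(k-J)s}\}$. The function
\[
\xi\longmapsto\frac{b_k(2^k\xi)}{(i\xi)^\ell(e^{i\xi}-1)}
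=\frac{(1-m(2^k\xi))\,\chi_0(\xi)}{(\pi_1-\pi_0)(\xi)\,(i\xi)^\ell\,(e^{i\xi}-1)}
\]
is supported in $1\le|\xi|\le4$, where the denominator does not vanish. By \eqref{eq:symbol}, its $\mathcal W$ norm is at most $A\gamma_k$. Consequently, with $e_i$ the $i$th unit vector,
\begin{equation}\label{eq:smooth}
\norm{b_k(D_i)f}_p\le A\gamma_k2^{-k\ell}\norm{\partial_i^\ell f(\cdot+2^{-k}e_i)-\partial_i^\ell f}_p\le A\gamma_k2^{-k\beta}[f].
\end{equation}

\emph{Step 4: summation.} The $i$th term of \eqref{eq:telescope} equals
\[
\sum_{k\ge0}\int b_k(D_i)f\cdot(\pi_{k+1}-\pi_k)(D_i)v_{i-1}.
\]
Combining \eqref{eq:loss}, \eqref{eq:band} and \eqref{eq:smooth}, and taking the supremum over $v_0$, we get
\begin{align*}
\norm{G^{\otimes d}*f-f}_p&\le A[f]\sqrt d\,\sum_{k\ge0}\gamma_k2^{-k\beta}\omega_k^{-1/2}\\
&\le A[f]\sqrt d\,\Bigl(\sum_{k=0}^J2^{(k-J)s/2-k\beta}\bigl(1+\min\{k,J-k\}\bigr)+\sum_{k>J}2^{k-J-k\beta}\Bigr).
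\end{align*}
The second sum is at most $A2^{-J\beta}$ because $\beta>1$. The first is at most $A2^{-Js/2}$ if $s<2\beta$, at most $A2^{-J\beta}$ if $s>2\beta$, and at most $(J+1)^22^{-J\beta}$ if $s=2\beta$. The lemma follows since $2^{-J\kappa/2}\le d^{-1/2}$ and $J+1\le AL_d$.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
There is $A_1=A_1(\beta,p,C)$ such that, if $N=(A_12^J/h)^d\le n$ and $f\in\nikol$, then
\[
\E\norm{\hat f_{G_h}-\E\hat f_{G_h}}_p\le A\sqrt{N/n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:size}, both $\norm{G_h}_2^2$ and $\norm{G_h}_p^q$ are at most $A2^J/h$. Lemma~\ref{lem:bias} with bandwidth $2^J\le2d$, together with $\norm{f}_1=1$, gives
\[
\norm{f}_p\le\norm{G_{2^J}}_p^d+AL_d^2\,2^{J\beta}\le A^d .
\]
Hence $\norm{f}_{p/2}\le\max\{1,\norm{f}_p\}\le A^d$.

For centered i.i.d.\ variables $Y_i$, the inequality of \citet{Rosenthal1970} states that
\[
\E\Bigl|\sum_{i\le n}Y_i\Bigr|^p\le A\bigl((n\E Y_1^2)^{p/2}+n\E|Y_1|^p\bigr).
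\]
Let $K=G_h^{\otimes d}$. Apply this inequality at each $x$, integrate, and use $\norm{K^2*f}_{p/2}\le\norm{K}_2^2\norm{f}_{p/2}$. For $A_1$ large enough,
\[
\E\norm{\hat f_{G_h}-\E\hat f_{G_h}}_p\le A\Bigl(\frac{\norm{K}_2\norm{f}_{p/2}^{1/2}}{n^{1/2}}+\frac{\norm{K}_p}{n^{1/q}}\Bigr)
\le A\bigl((N/n)^{1/2}+(N/n)^{1/q}\bigr).
\]
Since $N\le n$ and $q\le2$, the first term dominates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the factor $G_h$ with $h=A_12^Jn^{-1/(2\beta+d)}$. Then $N/n=r_{nd}^2\le1$, so Lemma~\ref{lem:var} bounds the stochastic term by $Ar_{nd}$. Since $2^J\le2d^{1/\kappa}$, Lemma~\ref{lem:bias} bounds the bias by $Ad^{\beta/\kappa}r_{nd}$, with the extra factor $L_d^2$ when $2\beta=s_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Both $\Gamma_dr_{nd}$ and $L_d^2d^{\beta/\kappa}r_{nd}$ increase with $d$. At $d=\gamma\log n/\log\log n$, each has logarithm $\beta(1/\kappa-1/\gamma+o(1))\log\log n$. Take $\gamma=\kappa\pm\varepsilon$ and apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
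\end{proof}

\section{Discussion}\label{sec:discussion}

The best product kernel multiplies the classical rate by $d^{\beta/\kappa}$, up to logarithms, and remains consistent until $d$ reaches about $\kappa\log n/\log\log n$. For $p>2$ and $\beta>s_p/2$, the factor we construct has a shape which depends on the loss and the dimension but not on the smoothness. It is a signed $L^p$ contraction of fractional order $s_p$, plus a correction of $L^1$ norm $O(1/d)$ which removes its moments. The moment conditions of the fixed-dimension theory do not distinguish it from the kernels of Corollary~\ref{cor:fixed}, which fail beyond $d\asymp\sqrt{\log n}$.

We have not removed the logarithmic gap between Theorems~\ref{thm:lower} and~\ref{thm:upper} when $2\beta\ge s_p$. In the lower bound the logarithm enters only through \eqref{eq:log}, where the test function is rough. We expect the upper bound to be sharp when $2\beta>s_p$.

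Our lower bound concerns a single nonrandom factor used in every coordinate. It does not cover data-driven kernels or nonlinear corrections such as taking the positive part, and it makes no claim about the minimax risk over all estimators. Densities of anisotropic smoothness would call for a different factor in each coordinate, and we leave that case open. Finally, the crossing argument in Lemma~\ref{lem:SV} is one-dimensional. It would be interesting to know the range of $s$ for which the radial multiplier $\exp(-|\xi|^s)$ contracts $L^p(\R^k)$ when $k\ge2$, since this is the corresponding question for kernels that factor over blocks of $k$ coordinates.

\end{document}
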